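\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bq}{\mathbf{q}}

\begin{document}
\title{A Telescoping Proof of the Sum-Product Barrier Bound for
Discrete-Time Stochastic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of a theorem of Jagtap,
Soudjani, and Zamani on discrete-time stochastic systems. Given barrier
certificates for the reachability tasks of a specification automaton, the
theorem bounds the probability of violating the specification over a finite
horizon by a sum of products. The original argument quotes a martingale
maximal inequality and then multiplies the resulting bounds, a step whose
standard justification is the strong Markov property. We replace both tools
by one telescoping sum, taken over the time that the automaton spends in a
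state. The only probabilistic input is the one-step inequality in the
definition of a certificate. No hypothesis is added, and the constants and
horizons are those of the original theorem.
\end{abstract}

\section{Introduction}
Barrier certificates bound the probability that a stochastic system reaches
an unwanted set, and they do so without discretizing the state space. Prajna,
Jadbabaie, and Pappas \cite{PJP} used supermartingales for this purpose.
Over a finite horizon one can allow the certificate to grow in expectation by
a constant per unit of time, as in Kushner \cite{Kushner} and in Steinhardt
and Tedrake \cite{ST}. For non-stochastic systems, Wongpiromsarn, Topcu, and
Lamperski \cite{WTL} treated temporal specifications by attaching
certificates to triples of automaton states.

Jagtap, Soudjani, and Zamani joined these two lines of work. Their main
result \cite[Theorem~2]{JSZ} bounds the probability of violating a
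specification by a sum over the accepting runs of an automaton, with one
factor $\gamma+cT$ for each triple of consecutive states of a run. The
decomposition has since been used for controller synthesis \cite{JSZ2},
switched systems \cite{AJZ}, and networks \cite{ALZ}.

The proof in \cite{JSZ} obtains each factor from Kushner's maximal
inequality, which it quotes. It then states without argument that the factors
multiply and that the chosen horizons suffice. The product step is also
stated without argument in \cite{AJZ}. It does need one, because the stages
of a run are dependent and begin at random times. The standard remedy is to
restart the process at these times by the strong Markov property. More recent
work \cite{LL,CLY} derives the bound for a single stage by backward induction
on value functions, which replaces the maximal inequality but does not
address the product. Certificates on the product of the system and the
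automaton, as in \cite{Cui}, start from a different hypothesis.

In this work, we prove the single-stage bound and the product step together.
If $E_i$ is the event that the automaton reaches the $i$th state of a given
run early enough to finish the run, one telescoping sum gives
\[
\PP(E_{i+1})\le(\gamma+cT)\,\PP(E_i).
\]
The horizon $T$ is a count of the times that are early enough. We construct
no supermartingale or value function, quote no maximal inequality, and never
condition at a random time. The whole argument consists of the proofs of
Lemma~\ref{lem} and Theorem~\ref{thm}.

The theorem and the decomposition are due to \cite{JSZ}, and the devices in
our proof are classical. Summing increments against non-anticipating
indicators is the computation behind bounded optional stopping and the
discrete Dynkin formula \cite{MT}. Deriving maximal inequalities from
pathwise ones is the approach of \cite{ABPST,Gushchin}. Multiplying bounds
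over successive random intervals is familiar from Dubins' upcrossing
inequality \cite{Dubins}. Our contribution is to arrange these ideas, through
the choice of the intervals in \eqref{eq:J}, into a complete elementary proof
of the sum-product bound. We are not aware of an earlier proof of that bound
in this form.

\section{Preliminaries}
\subsection{Notations}
We write $\one_E$ for the indicator of an event $E$, and $|J|$ for the number
of elements of a finite set or sequence $J$. Time indices are non-negative
integers. An empty product equals $1$.

\subsection{Discrete-time stochastic systems}
A system $S=(X,V_{\mathsf w},w,f)$ consists of Borel spaces $X$ and
$V_{\mathsf w}$, an i.i.d.\ sequence $w(0),w(1),\ldots$ with values in
$V_{\mathsf w}$, and a measurable map $f:X\times V_{\mathsf w}\to X$. We fix
an arbitrary initial state $x_0\in X$ and set
\[
x(0)=x_0,\qquad x(k+1)=f(x(k),w(k)).
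\]
Let $\mathcal F_k$ be the sigma-algebra generated by $x(0),\ldots,x(k)$. It
is independent of $w(k)$.

\subsection{Linear temporal logic over finite traces}
Let $\Pi$ be a finite set of atomic propositions and $L:X\to\Pi$ a measurable
labeling function. The trace of length $N\ge1$ is the random word
\[
\mathit{Trace}_N(S)=\big(L(x(0)),\ldots,L(x(N-1))\big).
\]
A deterministic finite automaton (DFA) $(Q,Q_0,\Pi,\delta,F)$ has a finite
state set $Q$, initial states $Q_0\subseteq Q$, a transition function
$\delta:Q\times\Pi\to Q$, and accepting states $F\subseteq Q$. It accepts a
word if reading that word from some state of $Q_0$ ends in $F$.

Specifications are formulae $\varphi$ of linear temporal logic over finite
traces (LTL$_F$). We need only one fact about this logic: there is a DFA
$\mathcal A_{\neg\varphi}$ that accepts a non-empty word exactly when the
word violates $\varphi$ \cite{DV}. In \cite{JSZ} the formula is taken from
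the safe fragment of LTL$_F$, a restriction that plays no role below.

\subsection{Problem formulation}
\begin{problem}
Given $S$, $L$, $N$, and $\mathcal A_{\neg\varphi}=(Q,Q_0,\Pi,\delta,F)$,
bound $\PP\{\mathit{Trace}_N(S)\models\neg\varphi\}$ from above.
\end{problem}

\noindent\textbf{Example 1.}
We borrow the running specification of \cite{JSZ},
\[
\varphi=\big(p_0\wedge(\square\neg p_1\vee\square\neg p_2)\big)
\vee(p_2\wedge\square\neg p_1),
\]
where $\square$ means ``always'', $\Pi=\{p_0,p_1,p_2,p_3\}$, and $N=5$. The
DFA has initial state $s_0$, accepting state $s_3$, and transitions
\begin{gather*}
s_0\xrightarrow{p_0}s_1,\quad s_0\xrightarrow{p_2}s_4,\quad
s_0\xrightarrow{p_1,\,p_3}s_3,\\
s_1\xrightarrow{p_1}s_2,\quad s_1\xrightarrow{p_2}s_4,\quad
s_2\xrightarrow{p_2}s_3,\quad s_4\xrightarrow{p_1}s_3.
\end{gather*}
All other transitions are self-loops. \qed

\section{Barrier Certificate}
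The following are the conditions of \cite[Theorem~1]{JSZ}.

\begin{definition}
Let $X_0,X_1\subseteq X$ be measurable, $\gamma\in[0,1]$, and $c\ge0$. A
measurable function $B:X\to[0,\infty)$ is a \emph{$(\gamma,c)$-barrier
certificate for $(X_0,X_1)$} if $B\le\gamma$ on $X_0$, $B\ge1$ on $X_1$, and
\begin{equation}\label{eq:drift}
\EE\big[B(f(x,w(0)))\big]\le B(x)+c\qquad\text{for all }x\in X.
\end{equation}
\end{definition}

Put $\Delta_k=B(x(k+1))-B(x(k))$. Since $w(k)$ is independent of
$\mathcal F_k$, integrating \eqref{eq:drift} gives
$\EE[B(x(k))]\le B(x_0)+ck<\infty$ and
\begin{equation}\label{eq:step}
\EE[\one_A\,\Delta_k]\le c\,\PP(A)\qquad\text{for all }A\in\mathcal F_k.
\end{equation}
The next lemma sums this inequality over a random interval of time. The
interval is allowed to be empty, and this is what will make the bounds
multiply.

\begin{lemma}\label{lem}
Let $B$ be a $(\gamma,c)$-barrier certificate for $(X_0,X_1)$. Let
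$J\subseteq\{0,\ldots,N-1\}$ be a random set of at most $T$ consecutive
integers. Suppose that $\{k\in J\}\in\mathcal F_k$ for every $k$, and that
$x(\min J)\in X_0$ whenever $J\neq\emptyset$. Then
\[
\PP\{J\ne\emptyset,\ x(\max J+1)\in X_1\}
\le\min\{1,\gamma+cT\}\;\PP\{J\ne\emptyset\}.
\]
\end{lemma}
\begin{proof}
Let $E=\{J\ne\emptyset\}$ and let $E'$ be the event on the left. On every
trajectory,
\begin{equation}\label{eq:path}
\one_{E'}\le\gamma\,\one_E+\sum_{k=0}^{N-1}\one_{\{k\in J\}}\,\Delta_k.
\end{equation}
Indeed, both sides vanish outside $E$, and on $E$ the right side telescopes
to
\[
\gamma-B(x(\min J))+B(x(\max J+1))\ \ge\ B(x(\max J+1))\ \ge\ \one_{E'}.
\]
Taking expectations in \eqref{eq:path} and using \eqref{eq:step} and
$|J|\le T\one_E$, we get
\[
\PP(E')\le\gamma\,\PP(E)+c\,\EE|J|\le(\gamma+cT)\,\PP(E).
\]
Also $\PP(E')\le\PP(E)$, because $E'\subseteq E$. \qed
\end{proof}

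\section{Decomposition into Sequential Reachability}
This section recalls the definitions from \cite{JSZ} that are needed to state
the theorem. Let $Q_s$ be the set of states of $\mathcal A_{\neg\varphi}$
that have a self-loop, and let
\[
X_{q,q'}=\{x\in X\mid\delta(q,L(x))=q'\}
\]
be the region whose labels move the automaton from $q$ to $q'$. This region
is written $L^{-1}(\sigma(q,q'))$ in \cite{JSZ}.

Let $\mathcal R_{\le N+1}$ be the set of sequences $\bq=(q_0,\ldots,q_n)$
with $0\le n\le N$, $q_0\in Q_0$, and $q_n\in F$, such that
$q_{i+1}\in\delta(q_i,\Pi)\setminus\{q_i\}$ for all $i<n$. These are the
accepting runs of length at most $N+1$ that take no self-loop. They may visit
a state more than once. The \emph{reachability tasks} of $\bq$ are
$\nu_i=(q_{i-1},q_i,q_{i+1},T_i)$ for $1\le i\le n-1$, where
\[
T_i=\begin{cases}
N+2-|\bq|=N+1-n&\text{if }q_i\in Q_s,\\
1&\text{otherwise.}
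\end{cases}
\]
The dependence of $n$, $\nu_i$, and $T_i$ on $\bq$ is left implicit.

\medskip
\noindent\textbf{Example 1.} (continued)
The set $\mathcal R_{\le6}$ has four elements. The run $(s_0,s_3)$ has no
task, and $(s_0,s_4,s_3)$ has one task of horizon $4$. The runs
$(s_0,s_1,s_2,s_3)$ and $(s_0,s_1,s_4,s_3)$ have two tasks each, all of
horizon $3$. \qed

\section{Bounding Probabilities Using Barrier Certificates}
We now prove the sum-product bound.

\begin{theorem}[Jagtap, Soudjani, and Zamani]\label{thm}
Suppose that for each task $\nu=(q,q',q'',T)$ of each run in
$\mathcal R_{\le N+1}$ we are given a $(\gamma_\nu,c_\nu)$-barrier
certificate for $(X_{q,q'},X_{q',q''})$. Then, for every initial state $x_0$,
\begin{equation}\label{eq:main}
\PP\{\mathit{Trace}_N(S)\models\neg\varphi\}\le
\sum_{\bq\in\mathcal R_{\le N+1}}\ \prod_{i=1}^{n-1}
\min\{1,\gamma_{\nu_i}+c_{\nu_i}T_i\}.
\end{equation}
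Moreover, a run with $q_0\notin Q_s$ can be left out of the sum unless it
begins with the pair $(q_0,\delta(q_0,L(x_0)))$.
\end{theorem}
\begin{proof}
Given $\bq=(q_0,\ldots,q_n)\in\mathcal R_{\le N+1}$, start the automaton in
$q_0$. Let $h_k$ be the list of states it has visited, beginning with $q_0$,
after reading $L(x(0)),\ldots,L(x(k))$, with consecutive repetitions deleted.
Each letter either leaves the list unchanged, by a self-loop, or appends one
state. If the trace violates $\varphi$, then the event $\{h_{N-1}=\bq\}$
occurs for some $\bq\in\mathcal R_{\le N+1}$. It therefore suffices to bound
$\PP\{h_{N-1}=\bq\}$ by the product in \eqref{eq:main}. For $n\le1$ that
product is $1$, so let $n\ge2$.

Appending $q_1,\ldots,q_i$ takes at least $i$ letters, and finishing the run
takes at least $n-i$ more. Accordingly, for $1\le i\le n$ define
\begin{equation}\label{eq:J}
J_i=\big\{k\ \big|\ i-1\le k\le N-1-(n-i),\ \ h_k=(q_0,\ldots,q_i)\big\},
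\end{equation}
where the lower limit on $k$ already follows from the condition on $h_k$.
Clearly $\{k\in J_i\}\in\mathcal F_k$. We make three observations.
\begin{enumerate}
\item[(a)] Since the list only grows, $J_i$ consists of consecutive integers.
If $J_i\neq\emptyset$, then $\min J_i$ is the time at which $q_i$ was
appended, so $x(\min J_i)\in X_{q_{i-1},q_i}$.
\item[(b)] The range of $k$ in \eqref{eq:J} has $N+1-n$ elements, and
$|J_i|\le1$ if $q_i$ has no self-loop. Hence $|J_i|\le T_i$ for $i<n$.
\item[(c)] If $i<n$ and $J_{i+1}$ has least element $k$, then
$h_{k-1}=(q_0,\ldots,q_i)$. So $k-1\in J_i$ and $k\notin J_i$, whence
$x(\max J_i+1)=x(k)\in X_{q_i,q_{i+1}}$.
\end{enumerate}
For $1\le i<n$, observations (a) and (b) let us apply Lemma~\ref{lem} to
$J_i$ and the certificate of $\nu_i$. With (c), this gives
\[
\PP\{J_{i+1}\ne\emptyset\}\le
\min\{1,\gamma_{\nu_i}+c_{\nu_i}T_i\}\;\PP\{J_i\ne\emptyset\}.
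\]
Since $h_{N-1}=\bq$ implies $J_n\ne\emptyset$, chaining these inequalities
proves \eqref{eq:main}.

Finally, if $q_0\notin Q_s$, then $h_0=(q_0,\delta(q_0,L(x_0)))$, so
$h_{N-1}=\bq$ is impossible unless $\bq$ begins with this pair. \qed
\end{proof}

\begin{remark}
In \cite[Theorem~2]{JSZ} the factors are not truncated at $1$, and the
product is indexed by the \emph{set} of tasks of $\bq$. Our factors lie in
$[0,1]$, so deleting repeated factors and then removing the truncation can
only increase the right side of \eqref{eq:main}. Thus Theorem~\ref{thm}
implies the original statement, whether or not repetitions are counted. A
task for which no certificate has been found is covered by $B\equiv1$,
$\gamma=1$, $c=0$. A random initial state independent of $w$ is covered by
integrating \eqref{eq:main} over $x_0$.
\end{remark}

\begin{remark}
A run of length $2$ contributes $1$ to \eqref{eq:main}, and such runs are set
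aside in \cite[Remark~3]{JSZ}. The last sentence of Theorem~\ref{thm}
justifies this when $q_0\notin Q_s$ and $x_0\notin X_{q_0,q_1}$. It
corresponds to the grouping of runs by their first label in \cite{JSZ2,AJZ}.
These runs cannot be discarded in general. For $\varphi=\square\neg p$, the
two-state DFA has a single accepting run without self-loops, of length $2$,
and discarding it would give the bound $0$ for every system.
\end{remark}

\begin{remark}
The dynamics enter the proof only through \eqref{eq:step}. Hence
\eqref{eq:main} holds for any discrete-time process in $X$, Markov or not,
along which each of the certificates is integrable and satisfies
\eqref{eq:step}.
\end{remark}

\begin{corollary}
Under the hypothesis of Theorem~\ref{thm}, let $U$ be the sum in
\eqref{eq:main}, with or without the runs that may be left out. Then
$\PP\{\mathit{Trace}_N(S)\models\varphi\}\ge1-U$.
\end{corollary}

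\section{Case Study}
We follow the proof through Example~1. For $\bq=(s_0,s_1,s_2,s_3)$, the three
ranges in \eqref{eq:J} are $\{0,1,2\}$, $\{1,2,3\}$, and $\{2,3,4\}$. Their
common size is the horizon $3$. The trace $(p_0,p_3,p_1,p_3,p_2)$ gives
$J_1=\{0,1\}$, $J_2=\{2,3\}$, and $J_3=\{4\}$. The first certificate must
then pass from at most $\gamma_{\nu_1}$ at time $0$ to at least $1$ at time
$2$, and the second from at most $\gamma_{\nu_2}$ at time $2$ to at least $1$
at time $4$. The trace $(p_0,p_0,p_0,p_0,p_1)$ gives $J_1=\{0,1,2\}$ and
$J_2=J_3=\emptyset$, because it reaches $s_2$ too late to finish the run.

The state $s_0$ has no self-loop. So if $L(x_0)=p_0$, only the two runs
through $s_1$ remain in \eqref{eq:main}, and if $L(x_0)=p_2$, only
$(s_0,s_4,s_3)$ remains. In either case the bound is at most the three-term
sum used in \cite[Section~6.1]{JSZ}. From every other initial state the
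specification is violated at once.

\section{Conclusions}
We proved the finite-horizon sum-product bound of \cite{JSZ} for
discrete-time systems directly from the definition of a barrier certificate.
The pathwise inequality \eqref{eq:path} supplies both the factors
$\gamma+cT$ and the reason they multiply, and the horizon $N+2-|\bq|$ is the
size of the range in \eqref{eq:J}. Since the certificates are unchanged, the
sum-of-squares method of \cite{JSZ} for finding them applies as before.

\end{document}
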